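# Thermodynamic cost of haste in deep physical neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a passive physical neural network be made to answer sooner by supplying more work? We study the elastic embedding of a depth-$L$ feedforward network with overdamped dynamics, started in equilibrium and driven only through its input. Among networks with layer gains at most one, we prove that the least work giving a detectable output in time $\tau$ is $k_BT\exp[(1+o(1))L^2\tau_0/2\tau]$ for $L\ll\tau/\tau_0\ll L^2/\ln L$. Here $\tau_0$ is the relaxation time of one neuron. The lower bound holds at every width, for nonlinear layers and arbitrarily strong driving. For unrestricted gains we find the optimal exponent at zero temperature. At positive temperature that lower bound persists above an explicit thermal allowance, proportional to the number of neurons. Some allowance is necessary: we construct extremely wide networks with rapidly oscillating activations that, however deep, give a detectable output in time $20\tau_0$ for a work of $8k_BT$.

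---

A feedforward network becomes a passive physical system when each layer relation is enforced by a spring. Tkachenko [1] showed that the free energy of this system does not depend on its input, so that slow inference is free. He bounded the cost of finite speed by a quantity proportional to $\tau_L/\tau$, where $\tau_L=L^2\tau_0$ is the time for a disturbance to diffuse across the network, and took the relaxation time as the fastest useful operating time. A designer could, however, overdrive the input, grade the stiffnesses, or choose activations that sharpen the travelling disturbance. How much work does an early answer then require?

The Wasserstein speed limit [2,3], which also underlies recent analyses of thermodynamic computers [4,5], does not settle this. It allows forces on every coordinate, whereas here all free energy enters at one end. For the linear heat equation, fast control from a boundary is known to be exponentially costly [6,7]. Exponential attenuation of the earliest signal is also known in discrete-time predictive coding, which uses the same energy function [8,9]. Neither result bounds the work in a nonlinear network subject to thermal noise.

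We show that $\tau_L/\tau$ belongs in an exponent, determine its coefficient, and find an exception caused by thermal noise. The lower bounds combine the exponential weights of Gaffney and Davies [10] with the principle that energy flux requires dissipation. That principle was developed by Gallay and Slijepčević for deterministic gradient systems [11,12], and related local entropy balances for stochastic systems appear in Refs. [13,14]. What we add are two decompositions of the network's nonequilibrium free energy into nonnegative layer contributions. The first has flux constants independent of the widths, and the second has flux constants independent of the gains.

## Results

### The price of an early answer

Take $L\ge3$ layers $x_n\in\mathbb R^{d_n}$, with $N=\sum_{n=1}^L d_n$ neurons, input $x_0=u$ and energy

$$\mathcal H=\frac\kappa2\sum_{n=1}^L|x_n-\phi_n(x_{n-1})|^2,\qquad \phi_n(x)=f_n(W_nx+b_n).\tag{1}$$

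Activations act componentwise and may differ between neurons. They are Lipschitz, and at $T=0$ also continuously differentiable. The network has *gain at most $g$* if $\phi_2,\dots,\phi_L$ are $g$-Lipschitz. The dynamics is

$$dx_n=-\mu\nabla_n\mathcal H\,dt+\sqrt{2\mu k_BT}\,dB_n,\qquad \tau_0=(\mu\kappa)^{-1}.\tag{2}$$

The network starts in equilibrium. The input then follows any prescribed piecewise smooth protocol, jumps included, for a time $\tau=s\tau_0$. Let $E(t)$ be the mean work done up to time $t$, and let $E_{\max}=\sup_{t\le\tau}E(t)$. For a single step, $E_{\max}=E(\tau)$.

We compare the laws of the *output* at times $0$ and $\tau$ by their Wasserstein-2 distance $\mathcal W$ and their total variation distance $\delta$. The response is *detectable* if $\delta\ge1/2$, so that one reading distinguishes the two laws with success probability at least $3/4$.

The cost is governed by

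$$\Phi(\ell,s)=\max_{a\ge0}\,[a\ell-s(\cosh a-1)]=\ell\operatorname{arsinh}\frac\ell s-\sqrt{\ell^2+s^2}+s,\tag{3}$$

which is asymptotic to $\ell^2/2s$ for $s\gg\ell$.

**Bounded gain.** *At $T>0$, every network of gain at most $g$ and every protocol satisfy*

$$E_{\max}\ge\frac{\mathcal W^2}{\mu\tau}\,e^{\Phi(L-1,\,g^2s)},\tag{4}$$

$$E_{\max}\ge\frac{4\delta^2k_BT}{2+g^2s}\,e^{\Phi(L-2,\,g^2s)}.\tag{5}$$

*Both bounds hold for the net work $E(\tau)$ if their right sides are multiplied by $(1-e^{-a})^2$, where $a$ is the corresponding maximizer in Eq. (3).*

Equation (4) is the transport bound for the output, multiplied by an exponential. Free energy can pass through a layer only if that layer moves, and the motion dissipates part of what is passed on. These losses compound with depth.

### Unrestricted gain

Equation (4) leaves room for steep layers to help. A second bound limits how much they can.

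**Any gain.** *At $T=0$, every network and every protocol satisfy*

$$E_{\max}\ge\frac{\mathcal W^2}{\mu\tau}\,e^{\Phi(L-1,s)}.\tag{6}$$

*At $T>0$ they satisfy*

$$E_{\max}\ge\frac13\left[\frac{\mathcal W^2}{\mu\tau}-Nk_BT\ln\!\big(24\sqrt{L+s}\big)\right]e^{\Phi(L-1,s)}.\tag{7}$$

No weight or activation appears in these bounds. They therefore also cover layer-dependent stiffnesses and mobilities with $\mu_n\kappa_n=1/\tau_0$, taking $\mu=\mu_L$. Indeed, multiplying $x_n$ by $\sqrt{\kappa_n/\kappa_L}$ absorbs the grading into the layer maps.

### Attaining the bounds

**Optimal exponents.** *Let $L\to\infty$. At $T=0$, the infimum of $E_{\max}$ over all networks and protocols that move the output by $\mathcal W$ is*

$$\kappa\mathcal W^2\,e^{(1+o(1))\Phi(L-1,s)},\qquad 1\le s\ll L^2/\ln L.\tag{8}$$

*At $T>0$, the infimum of either $E_{\max}$ or $E(\tau)$ for a detectable response, over networks of gain at most one and all protocols, is*

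$$k_BT\exp\!\Big[(1+o(1))\frac{\tau_L}{2\tau}\Big],\qquad L\ll s\ll L^2/\ln L.\tag{9}$$

Both are attained by a step applied to a scalar linear chain. Nonlinearity, width and pulse shaping thus leave the leading exponent unchanged in these two problems.

A linear chain only transmits its input. A prescribed nonlinear computation can be completed with about twice the exponent.

**Rescaling.** *Fix $\zeta>0$ and take $T$, $L$ and $s$ as in Eq. (9). Any network of gain at most one can be rescaled layer by layer, preserving its feedforward input–output map, so that the following holds. An input step that changes the original $\phi_1(u)$ by a vector of length $\Delta$ costs at most*

$$\tfrac12\kappa\Delta^2\,e^{(1+\zeta)\tau_L/\tau},\tag{10}$$

*and at time $\tau$ the output is within Wasserstein distance $o(1)\Delta$ of its new equilibrium law.*

### Thermal noise can remove the cost of depth

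The subtracted term in Eq. (7) reflects a real effect.

**Depth collapse.** *Fix $T>0$, $L\ge4$ and $\Delta$. There is a sequence of depth-$L$ networks of the form (1), with scalar input and output and smooth activations, for which the step $0\to\Delta$ costs exactly $\kappa\Delta^2/2$. At every fixed time, and in the final equilibrium, their output laws converge weakly to that of the depth-three chain with $\phi_n(x)=x$.*

The depth-three chain has output variance $3k_BT/\kappa$ and slowest rate $(2-2\cos\frac\pi7)/\tau_0$. By $20\tau_0$ its mean output exceeds $0.96\Delta$. Taking $\Delta=4\sqrt{k_BT/\kappa}$ gives a detectable response in time $20\tau_0$ for a work of $8k_BT$, at any depth.

Since $\Delta$ is arbitrary, the allowance in Eq. (7) cannot be replaced by $k_BT$ times a function of $L$ and $s$ alone. The example also shows that the entropic bound of Ref. [1], derived there by linearization, does not extend to the true output divergence of every nonlinear network.

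The construction stores the signal in a faint ripple of wavenumber $k$ in the thermal distribution of many neurons. Changing the ripple moves probability only over distances of order $1/k$, so the friction vanishes as $k$ grows. Each spring attenuates the ripple strongly, and fan-out compensates for this. The interior of the network then acts as a rigid rod without friction.

## Discussion

For networks of gain at most one, Eq. (9) can be read as a latency law: within its range, a work budget $E$ buys a response time $\tau\simeq\tau_L/[2\ln(E/k_BT)]$. Halving the latency requires squaring the budget in thermal units. Table 1 shows the scale.

| $\tau/\tau_0$ | $\tau_L/\tau$ | $E_{\max}/k_BT$ at least | Joules at 300 K |
|---|---|---|---|
| 300 | 33 | $2\times10^{4}$ | $1\times10^{-16}$ |
| 200 | 50 | $8\times10^{7}$ | $3\times10^{-13}$ |
| 150 | 67 | $1\times10^{11}$ | $7\times10^{-10}$ |
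| 100 | 100 | $3\times10^{17}$ | $1\times10^{-3}$ |

**Table 1. Work for one detectable response through 100 layers.** The bounds are Eq. (5) with $g=1$ and $\delta=1/2$, rounded down. They hold at every width.

At a pace of one layer per $\tau_0$, a single response needs a millijoule. For comparison, Ref. [1] estimates $10^{-8}$ J as the Landauer benchmark for a whole token of a large language model.

The bounds assume overdamped motion, coupling between adjacent layers only, and no power supply inside the network. They also hold $\tau_0$ fixed, unlike schemes that accelerate a device by scaling its forces and noise together [15].

The depth collapse is an existence result. It uses enormous widths and finely structured activations, and its signal is a thermal average that need not equal the deterministic feedforward value. We have not determined the least width at which such a speed-up appears, or whether the factor of two between the exponents in Eqs. (9) and (10) is needed for some functions.

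## Methods

### Conventions and standard facts

Set $\kappa=\mu=1$, so that $s=\tau$, and set $k_BT=1$ unless $T=0$. Write $\epsilon_n=x_n-\phi_n(x_{n-1})$, $e_n=|\epsilon_n|^2/2$ and $J_n=D\phi_n$. Then $\nabla_n\mathcal H=\epsilon_n-J_{n+1}^T\epsilon_{n+1}$, with $\epsilon_{L+1}=0$. Under the Gibbs law $\pi$ the residuals are independent standard Gaussians [1]. Brackets denote expectations, $\|X\|^2=\langle|X|^2\rangle$, and $D$ with two arguments denotes relative entropy.

We use the following standard fact [16,17]. Suppose $dY=\beta_tdt+\sqrt2\,dB$ with $\int_0^\tau\|\beta_t\|^2dt<\infty$, and $Y_0$ has finite entropy and second moment. Then the density $p$ of $Y_t$ has time-integrable Fisher information and obeys the continuity equation with velocity $v=\langle\beta_t|Y_t\rangle-\nabla\ln p$. Moreover, $\langle\ln p\rangle$ is absolutely continuous, with derivative $\langle v\cdot\nabla\ln p\rangle$.

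Our drift grows at most linearly, so this applies to the full density $\rho$ and to its marginal $\rho_I$ on any interval $I$ of layers. With $v=-\nabla\mathcal H-\nabla\ln\rho$ and $k\in I$,

$$\nabla_k\ln\rho_I=-\langle v_k+\nabla_k\mathcal H\,|\,x_I\rangle,\qquad \frac d{dt}\langle\ln\rho_I\rangle=\sum_{k\in I}\langle v_k\cdot\nabla_k\ln\rho_I\rangle.\tag{11}$$

Since the equilibrium free energy is constant,

$$E(t)=D(\rho_t\|\pi_{u(t)})+\int_0^t\|v\|^2dt'.\tag{12}$$

The Benamou–Brenier inequality [17] and Jensen's inequality give, for $n\in I$,

$$\mathcal W_2^2(\rho_n(0),\rho_n(t))\le t\int_0^t\|\langle v_n|x_I\rangle\|^2dt'.\tag{13}$$

At jumps, $\dot E$ is read as a measure. For nonnegative nonincreasing $w$, integration by parts gives $\int w\,dE\le w(0)E_{\max}$.

Finally, for a unit-covariance Gaussian $\gamma$, the Talagrand and logarithmic Sobolev inequalities [18,19] state that

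$$\mathcal W_2^2(p,\gamma)\le2D(p\|\gamma)\le\int p\,|\nabla\ln(p/\gamma)|^2.\tag{14}$$

### Bounded gain

Assign to layer $n$ the free energy

$$h_n=\big\langle D\big(\rho(x_n|x_{<n})\,\|\,\pi(x_n|x_{n-1})\big)\big\rangle\ge0,$$

and define

$$\bar v_n=\langle v_n|x_{\le n}\rangle,\quad m_n=J_{n+1}^T\langle\epsilon_{n+1}|x_{\le n}\rangle,\quad \sigma_n=\epsilon_n+\nabla_n\ln\rho_{\le n}.$$

Equations (11) and (14) give

$$\bar v_n=m_n-\sigma_n,\qquad\|m_n\|^2\le2g^2h_{n+1},\qquad\|\sigma_n\|^2\ge2h_n.\tag{15}$$

Up to a constant, $F_n=h_1+\dots+h_n$ equals $\langle\sum_{k\le n}e_k+\ln\rho_{\le n}\rangle$. By Eq. (11),

$$\dot F_n=\dot E-\sum_{k\le n}\|\langle v_k|x_{\le n}\rangle\|^2-j_n,\qquad j_n=-\langle\bar v_n\cdot m_n\rangle.$$

Subtract $\dot F_{n-1}$. Conditioning on more variables cannot decrease the norm of a conditional mean, so

$$\dot h_n\le-\|\bar v_n\|^2+j_{n-1}-j_n,\qquad j_0=\dot E,\quad j_L=0.$$

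For any nonnegative weights $w_n(t)$, therefore,

$$\frac d{dt}\sum_nw_nh_n\le w_1\dot E+\sum_n\dot w_nh_n+\sum_n\Big[(w_{n+1}-w_n)j_n-w_n\|\bar v_n\|^2\Big].\tag{16}$$

Fix $2\le m\le L$ and choose $w_n=e^{a(\min(n,m)-1)-\lambda t}$, with $\lambda=g^2(\cosh a-1)$. For $n<m$, Eq. (15) bounds the square bracket by

$$\frac{(w_{n+1}-w_n)^2}{2w_n}\,g^2h_{n+1}=\lambda w_{n+1}h_{n+1},$$

which $\dot w_{n+1}h_{n+1}$ cancels. Integrating and optimizing over $a$ gives

$$\sum_{n\ge m}\Big[h_n(\tau)+\int_0^\tau\|\bar v_n\|^2dt\Big]\le e^{-\Phi(m-1,g^2\tau)}E_{\max}.\tag{17}$$

Taking $m=L$ and using Eq. (13) proves Eq. (4).

For Eq. (5), compare both output laws with that of $\phi_L(x_{L-1}(\tau))$ plus an independent standard Gaussian. By Pinsker's inequality, the final output law is within $\sqrt{h_L/2}$ of it in total variation. By coupling, the initial law is within $\frac g2\mathcal W_2(\rho_{L-1}(0),\rho_{L-1}(\tau))$. Hence

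$$\delta^2\le\Big(\frac12+\frac{g^2\tau}4\Big)\Big[h_L(\tau)+\int_0^\tau\|\bar v_{L-1}\|^2dt\Big],$$

and Eq. (17) with $m=L-1$ applies.

For the net work, replace $w_1$ by zero. The first bracket in Eq. (16) becomes

$$w_2j_1\le\lambda w_2h_2+(1-e^{-a})^{-2}\|\bar v_1\|^2,$$

and $\int\|\bar v_1\|^2dt\le E(\tau)$ by Eq. (12).

### Any gain

We will find $\tilde h_1,\dots,\tilde h_{L+1}\ge0$, velocities $\tilde v_n$ and a constant $c$ such that

$$\dot{\tilde h}_n\le-\|\tilde v_{n-1}\|^2+\tilde j_{n-1}-\tilde j_n,\qquad \tilde j_n^2\le2c\,\tilde h_n\|\tilde v_n\|^2.\tag{18}$$

Here $\tilde v_0=0$, $\tilde j_0=\dot E$ and $\tilde j_{L+1}=0$, and the second inequality is required for $1\le n\le L$.

Given these, choose $w_n=e^{-\Phi(L-n,\,c(\tau-t))}$ and $w_{L+1}=w_L=1$. If $a_n$ is the corresponding maximizer in Eq. (3), then $\dot w_n=-c(\cosh a_n-1)w_n$. Convexity of $\Phi$ in $\ell$ gives $0\le\ln(w_{n+1}/w_n)\le a_n$. Thus, for $n<L$,

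$$(w_{n+1}-w_n)\tilde j_n-w_{n+1}\|\tilde v_n\|^2\le c\,\frac{(w_{n+1}-w_n)^2}{2w_{n+1}}\,\tilde h_n\le-\dot w_n\tilde h_n.$$

Summing Eq. (18) with these weights and integrating yields

$$\int_0^\tau\|\tilde v_L\|^2dt\le e^{-\Phi(L-1,c\tau)}E_{\max}+\sum_nw_n(0)\tilde h_n(0).\tag{19}$$

**Zero temperature.** Take $\tilde h_n=e_n$, $\tilde v_n=\dot x_n$, $\tilde j_n=-\epsilon_n\cdot\dot x_n$ and $c=1$. Equation (18) follows from $\nabla_{n-1}e_n=-\dot x_{n-1}-\epsilon_{n-1}$ for $n\ge2$. The initial energies vanish, so Eq. (19) proves Eq. (6).

**Positive temperature.** We now condition on downstream layers and compare with a network that has heavy-tailed noise. Put $\eta=1/(8\sqrt{L+\tau})$ and $c=1+4\eta^2$. Let $q$ be the law of the feedforward chain at the initial input $u_0$ when its residual components are independent with density $\frac\eta2e^{-\eta|\epsilon|}$. Its layer marginals $q_n$ are mixtures of translates of a product of these densities. Hence $|\partial_i\ln q_n|\le\eta$, whatever the gains.

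Define $G_0=\langle\mathcal H+\ln\rho\rangle$ and, for $n\ge1$,

$$G_n=\Big\langle\sum_{k>n}e_k+\ln\rho_{\ge n}-\ln q_n\Big\rangle,\qquad\tilde v_n=\langle v_n|x_{\ge n}\rangle.$$

Then $\dot G_0=\dot E-\|v\|^2$, and Eq. (11) gives

$$\dot G_n=-\sum_{k\ge n}\|\langle v_k|x_{\ge n}\rangle\|^2+\tilde j_n,\qquad\tilde j_n=-\langle\tilde v_n\cdot(\epsilon_n+\nabla\ln q_n)\rangle.$$

Set $\tilde h_{L+1}=G_L=D(\rho_L\|q_L)$, and let $\tilde h_n$ be $G_{n-1}-G_n$ plus a constant for $n\le L$. Jensen's inequality gives the first part of Eq. (18). By Bayes' rule for $q$, the constants can be chosen so that

$$\tilde h_n=\big\langle D\big(\rho(x_{n-1}|x_{\ge n})\|q(x_{n-1}|x_n)\big)\big\rangle+\frac12\sum_i\big\langle(|\epsilon_{ni}|-\eta)^2+1\big\rangle\quad(2\le n\le L),$$

$$\tilde h_1=\big\langle e_1-\eta|x_1-\phi_1(u_0)|_1\big\rangle+\tfrac12d_1(1+\eta^2)+E_{\max}.$$

For $n\ge2$, the second part of Eq. (18) follows from $(r+\eta)^2\le c[(r-\eta)^2+1]$. For $n=1$, Eqs. (12) and (13) give

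$$\eta\langle|x_1-\phi_1(u_0)|_1\rangle\le\eta\big(d_1+\sqrt{d_1\tau E_{\max}}\big)\le\tfrac38d_1+E_{\max}.$$

So $\tilde h_1\ge\langle e_1\rangle+d_1/8$, and we use $(r+\eta)^2\le c(r^2+\frac14)$.

Initially the relative entropies add up to $D(\pi\|q)$ by the chain rule. Evaluating this in residual coordinates gives

$$\sum_n\tilde h_n(0)-E_{\max}=N\Big[\ln\frac2\eta-\frac12\ln(2\pi e)+1+\frac{\eta^2}2\Big]\le N\ln\frac3\eta.$$

Since $w_n\le1$ and $\tilde h_1(0)\ge E_{\max}$, Eqs. (13) and (19) imply

$$\mathcal W^2/\tau\le2e^{-\Phi(L-1,c\tau)}E_{\max}+N\ln(3/\eta).$$

Finally, $\cosh a-1\le\sinh a$ gives $\Phi(\ell,c\tau)\ge\Phi(\ell,\tau)-4\eta^2\ell$. As $4\eta^2L\le1/16$ and $2e^{1/16}<3$, Eq. (7) follows.

### Optimal exponents

Take the scalar chain $\phi_n(x)=gx$ and the step $0\to\Delta>0$, which costs $g^2\Delta^2/2$. The covariance is constant and the means obey the noiseless equations, so $\mathcal W=\langle x_L(\tau)\rangle$.

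Suppose $b>0$ and $1\le g\le e^b$. Put $r_\pm=ge^{\pm b}$ and $\lambda=2g\cosh b-1-g^2\ge0$. The nonnegative quantities $y_n=e^{bn-\lambda t}\langle x_n\rangle/\Delta$ satisfy $y_0=e^{-\lambda t}$ and

$$\dot y_n=r_+(y_{n-1}-y_n)+r_-(y_{n+1}-y_n)\quad(0<n<L),\qquad\dot y_L\ge r_+(y_{L-1}-y_L).$$

Let $\mathcal T$ be the hitting time of $0$ for a walk started and reflected at $L$, with downward rate $r_+$ and upward rate $r_-$. The comparison principle gives

$$\mathcal W\ge\Delta e^{-bL}\langle e^{\lambda\mathcal T}\mathbf 1_{\mathcal T\le\tau}\rangle.$$

The passage times from $n$ to $n-1$ are independent, with means $(1-e^{-2b(L-n+1)})/(r_+-r_-)$. Their second moments are at most $2r_+/(r_+-r_-)^3$, the value for the unreflected walk.

Choose $r_+-r_-=L/\tau'$, where $\tau'=\tau/(1+\zeta)$ and $\zeta>0$ is fixed. When $L\min(b,1)\to\infty$, Chebyshev's inequality gives $\mathcal T/\tau'\to1$ in probability. Therefore

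$$E\le2g^2\mathcal W^2\exp[2bL-2\lambda\tau'(1-o(1))].\tag{20}$$

For Eq. (8), take $g=\cosh b$. Then $\sinh2b=L/\tau'$ and $2bL-2\lambda\tau'=\Phi(L,\tau')$. At the maximizer in Eq. (3), the inequality $2(\cosh a-1)\le a\sinh a$ gives $s(\cosh a-1)\le\Phi$ and $a\le2\Phi/\ell$. So the prefactor $2g^2$ and the error term contribute $e^{o(\Phi)}$, and $\Phi(L,\tau')\le(1+\zeta+o(1))\Phi(L-1,\tau)$. Now let $\zeta\to0$.

For Eq. (9), take $g=1$. Then $2bL-2\lambda\tau'=2\Phi(L,2\tau')\sim L^2/2\tau'$. The output variance is $L$, so $\mathcal W=2\sqrt L$ is detectable. Again let $\zeta\to0$.

The matching lower bounds are Eqs. (6) and (5), including the net-work form of the latter. Their polynomial prefactors are negligible in the stated ranges.

### Rescaling

Put $\beta=L/2\tau$ and $b=(1+\zeta)\beta$. Replace $\phi_1$ by $e^{b(L-1)}\phi_1$, and for $n\ge2$ replace $\phi_n(x)$ by $e^{b(L-n)}\phi_n(e^{-b(L-n+1)}x)$. The composite map is unchanged and the gain is at most $g=e^{-b}$. The step creates $h_1=e^{2b(L-1)}\Delta^2/2$ and leaves the other $h_n$ zero, which gives Eq. (10).

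Use Eq. (16) after the step, with $w_n=e^{2\beta n}$, and write $c=\cosh\beta\le1/g$. By Eq. (15), the square bracket equals

$$-w_n\|\sigma_n\|^2+2c\sqrt{w_nw_{n+1}}\,\langle\sigma_n\cdot m_n\rangle-w_{n+1}\|m_n\|^2.$$

Applying $2XY\le gX^2+Y^2/g$ and then Eq. (15) bounds this by

$$-2(1-cg)w_nh_n+2(cg-g^2)w_{n+1}h_{n+1}.$$

Hence $\sum w_nh_n$ decays at rate at least $4g(\cosh b-\cosh\beta)\ge2g(b^2-\beta^2)$.

Coupling the layers successively, as in Ref. [20], and using Eq. (14) gives $\mathcal W_2(\rho_n,\pi_n)\le g\mathcal W_2(\rho_{n-1},\pi_{n-1})+\sqrt{2h_n}$. Consequently

$$\mathcal W_2(\rho_L,\pi_L)\le L\Delta\,e^{(b-\beta)L-g(b^2-\beta^2)\tau}=L\Delta\,e^{-(\zeta^2/4-o(1))L^2/\tau}=o(1)\Delta.$$

### Depth collapse

In this subsection expectations and norms refer to the equilibrium density $\pi$ at input $\Delta$, and $\nabla^*V=-\operatorname{div}(\pi V)/\pi$.

**Reduction to a static estimate.** The input drives one neuron of the first layer, now denoted $x_1$, with residual $\epsilon_1=x_1-\Delta$. Layer $L-1$ has $d$ neurons, and the last layer map is $\bar x=d^{-1/2}\sum_jx_{L-1,j}$. Put $S=d^{-1/2}\sum_j\phi_{L-1,j}$.

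The vector $X=(x_1,\bar x,x_L)$ is an orthogonal projection of the state. In these coordinates define constant fields $V_1=(1,1,1)$, $V_2=(0,1,1)$ and $V_3=(0,0,1)$. Then $\nabla^*V_2=X_2-S$ and $\nabla^*V_3=X_3-X_2$. It suffices to construct networks and smooth bounded fields $V$ with

$$\|S-x_1\|+\|V-V_1\|+\|\nabla^*V-\epsilon_1\|\to0.\tag{21}$$

To see this, let $\varrho_t=\rho_t/\pi$. Reversibility gives $\|\varrho_t\|^2+2\int_0^t\|\nabla\varrho\|^2dt'=e^{\Delta^2}$ for every such network. For $G(X)$ with bounded first and second derivatives, write $\nabla G=\sum_iG_iV_i$. In the identity $\frac d{dt}\langle G\varrho\rangle=-\langle\nabla G\cdot\nabla\varrho\rangle$, replace $V_1$ by $V$ and integrate by parts. With $X_0=\Delta$, Eq. (21) gives

$$\frac d{dt}\langle G\varrho\rangle=\Big\langle\varrho\sum_{i=1}^3\big[V_i\cdot\nabla G_i-(X_i-X_{i-1})G_i\big]\Big\rangle+o(1)\big(\|\varrho\|+\|\nabla\varrho\|\big).$$

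The sum is the generator of the depth-three identity chain applied to $G$. By Eq. (21) and the bound on $\|\varrho_0\|$, the initial and final equilibrium laws of $X$ converge to those of that chain. Now let $G$ solve the chain's backward equation with smooth compactly supported terminal data. Integrating in time proves convergence at every fixed time.

**An ideal model.** We first obtain Eq. (21) for a density built from prescribed conditional laws. It is a broadcast process on a tree far above the Kesten–Stigum threshold [21], with parameters $\nu,\beta,K,k$. Define

$$\chi(\alpha)=\sum_{i=1}^\nu\frac{\cos^{2i-1}\alpha}{2i-1},\qquad\text{so that}\qquad-\chi'(\alpha)\sin\alpha=1-\cos^{2\nu}\alpha.$$

The function $\chi$ has mean zero, and $|\chi|,|\chi'|\le\nu$. Let $A_\nu$ be the mean of $1-\cos^{2\nu}$, so that $A_\nu\to1$.

Layers $2,\dots,L-2$ hold the $m=L-3$ generations of a $B$-ary tree rooted at $x_1$. Each node has an angle $\alpha$ and a signal $y=\chi(\alpha)$. The root has angle $\pi/2-\beta x_1$ and signal $y_0$. Every other node is a pair of neurons $(z,z')$ with angle $kz_-$, where $z_\pm=z\pm z'$. Given the earlier generations, the pairs are independent, and a child of a node with signal $y$ has density

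$$p(z)p(z')R,\qquad R=1+2\omega y\sin kz\sin kz',\qquad\omega=\frac{e^{-2k^2}}{128\nu^2}.\tag{22}$$

Here $p$ is the $\mathcal N(0,2)$ density. Under $p\otimes p$, the variables $z_\pm$ are independent with density $\hat p=\mathcal N(0,4)$. We can write $R=1+\omega y[\psi(z_-)-\psi(z_+)]$, where $\psi(z)=\cos kz-e^{-2k^2}$ has $\hat p$-mean zero.

The child's signal $y'$ therefore has conditional mean $c_0+\lambda y$, with $c_0$ constant and $\lambda=\omega\int\chi(kz)\psi\hat p$. Choose $B=\lceil K/\lambda^2\rceil$ and $d=B^m$. For each leaf $j$ set

$$\phi_{L-1,j}=\frac{y_j-c_0(1+\lambda+\dots+\lambda^{m-1})}{\beta\lambda^m\sqrt d}.$$

Then $\langle S|x_1\rangle=y_0/\beta$. Revealing the generations one at a time gives orthogonal increments, so

$$\|S-y_0/\beta\|^2\le\frac{\nu^2}{\beta^2}\sum_{i=1}^mK^{-i}.\tag{23}$$

We next define $V$, writing a dot for the derivative along it. Let $U(z)=\hat p(z)^{-1}\int_z^\infty\psi\hat p$. This function is bounded and odd, and two integrations by parts give

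$$U(z)=-k^{-1}\sin kz+O\big(k^{-2}(1+|z|)\big).$$

Set $\dot x_1=1$ and, recursively, $\dot z_\mp=\pm\omega\dot y\,U(z_\mp)/R$. Move the last two layers so that their residuals stay fixed. Because $(U\hat p)'=-\psi\hat p$, every conditional density below the root satisfies the continuity equation along this flow. Only the root contributes to $\nabla^*V$, and $\nabla^*V=\epsilon_1$ exactly.

Let $k\to\infty$. Then $R\to1$ uniformly, and $k\chi'(kz)U(z)-(1-\cos^{2\nu}kz)\to0$ in $L^2(\hat p)$. In particular $\lambda/\omega=\int k\chi'(kz)U\hat p\to A_\nu$, and $B\lambda^2\to K$. Conditionally on the earlier generations,

$$\langle\dot y'\rangle=\lambda\dot y,\qquad\langle\dot y'^2\rangle\le\big(A_\nu^{-1}+o(1)\big)\lambda^2\dot y^2,\qquad\langle\dot z^2+\dot z'^2\rangle\le\frac{C\lambda^2\dot y^2}{k^2}.$$

The pairs in the tree thus contribute $O(k^{-2})$ to $\|V-V_1\|^2$. Layer $L-1$ contributes $\|\dot y_j/(\beta\lambda^m)-1\|^2$, for any leaf $j$. By Cauchy–Schwarz, the output contributes no more than that. Hence

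$$\limsup_{k\to\infty}\|V-V_1\|^2\le2\big[A_\nu^{-m}\|\dot y_0/\beta\|^2-2\langle\dot y_0/\beta\rangle+1\big].\tag{24}$$

As $\beta\to0$, we have $y_0/\beta\to x_1$ and $\dot y_0/\beta\to1$ in $L^2$. Taking the limits $k\to\infty$, $K\to\infty$, $\beta\to0$ and $\nu\to\infty$, in that order, proves Eq. (21) for the ideal model. Multiplying $V$ by a slowly varying cutoff, we may assume that it has compact support.

**Realization by neurons.** The last two layers already have the form (1), since angles are affine in the neuron coordinates. It remains to realize Eq. (22).

Let $c$ be a smooth odd function on the circle whose value at a uniform point is nearly standard Gaussian in law. For $|t|<1$, the function $1+t\sin(2kc)$ is a smooth positive probability density relative to the uniform law. Let $\Theta(t,\cdot)$ be its quantile map, regarded as a diffeomorphism of the circle, and put $C(t,\vartheta)=c(\Theta(t,\vartheta))$.

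For uniform $\vartheta$, the sum of $C(t,\vartheta)$ and an independent standard Gaussian has a density $p^0+tp^1$. As the law of $c$ tends weakly to the standard Gaussian, Gaussian integration gives

$$p^0\to p,\qquad p^1\to e^{-k^2}p\sin kz\qquad\text{in }C^1_{\rm loc}.\tag{25}$$

For each pair, add an auxiliary neuron $\xi$ with zero activation to the parent's layer. If $\alpha$ is the parent's angle, give the pair the preactivations $M\xi$ and $M\xi+\alpha$. Their activations are, respectively,

$$\theta\mapsto C(t_1(\theta),\sqrt2\,\theta),\qquad\theta\mapsto C(t_2(\theta),\sqrt3\,\theta),$$

where $t_1(\theta)=\frac1{4\nu}\sum_{i=1}^{2\nu}\cos i\theta$ and $t_2=\chi/8\nu$. This is a network of the form (1), with smooth Lipschitz activations.

Write $\xi$ for all auxiliary coordinates and $x$ for the others. The Gibbs density is $\gamma(\xi)\Pi(x,M\xi)$, where $\gamma$ is standard Gaussian and $\Pi(x,\theta)$ is a smooth positive function of $x$ and of the angles $(\theta,\sqrt2\theta,\sqrt3\theta)$. Let $\bar\Pi(x)$ be its mean over the torus of these angles.

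The functions $t_1$ and $t_2$ have mean zero, and $t_1(\theta)t_2(\theta+\alpha)$ has mean $\chi(\alpha)/64\nu^2$. By Eq. (25), $\bar\Pi$ tends to the ideal density in $C^1_{\rm loc}$, and hence in $L^1$. The integrands in Eq. (21) are bounded by a constant times $1+x_1^2$, and $x_1$ always has the same Gaussian law. We can therefore fix $c$ so that the three norms remain small for $\bar\Pi$.

The last step is a corrector argument from homogenization [22]. Put

$$\varphi=-\operatorname{div}(\bar\Pi V)/\bar\Pi,\qquad Z=-\operatorname{div}_x(\Pi V)-\varphi\Pi.$$

The function $Z$ has compact support in $x$ and torus mean zero. Since $1,\sqrt2,\sqrt3$ are rationally independent, each of its Fourier modes has nonzero frequency in $\theta$. Truncating the series gives a smooth bounded field $Y(x,\theta)$, vanishing for $x$ outside the support of $V$, with $Z-\operatorname{div}_\theta Y$ uniformly as small as we wish.

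The field $V^M=(V,\,Y/(M\Pi))$, evaluated at $\theta=M\xi$, satisfies

$$\nabla^*V^M=\varphi+\frac{Z-\operatorname{div}_\theta Y+\xi\cdot Y/M}{\Pi}$$

in the actual network. On the support of $V$, the function $\Pi$ is bounded below uniformly in $\theta$. As $M\to\infty$, the $\xi$ components of $V^M$ vanish uniformly. The $x$ marginal of the Gibbs law tends to $\bar\Pi$ pointwise by the Riemann–Lebesgue lemma, and hence in $L^1$. The three norms can thus be made arbitrarily small in the actual network, which proves Eq. (21).
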